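# Robust Where No Classifier Is: Over-parameterized Training Beyond the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of adversarial training bounds the loss against the attack used in training. Guarantees against all attacks are usually obtained by showing that adversarial examples do not exist, which is impossible once the perturbation radius reaches the distance between the classes. We show that a trained network can be secure far beyond this limit. We construct a task in $\mathbb R^d$ on which **every** classifier has worst-case robust error at least $1/2$ at radius $\rho d^{-c}$. On the same task, gradient descent on a two-layer ReLU net, started from Gaussian initialization, finds in polynomial time a network that **no** polynomial-time white-box adversary can fool at radius $\rho$, except with negligible probability. The only assumption is the hypergraphic planted clique conjecture. A polynomial ratio between the two radii is the most that is possible. The proof rests on a random tensor that looks positively spiked from one point and negatively spiked from another point very close to it.

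## 1 Introduction

Small perturbations of the input can change the prediction of a neural net (Szegedy et al., 2014). The leading remedy is adversarial training (Madry et al., 2018). Its success is measured by running attacks, and many defenses that passed such tests later fell to better ones (Athalye et al., 2018). What one wants is a trained network that withstands every feasible attack, including those not yet invented.

Gao et al. (2019) and Zhang et al. (2020) proved that adversarial training of wide nets reaches small robust training loss, the latter with polynomial width on well-separated data. Their guarantees refer to the adversary used in training. To cover all attacks, one has to train against the exact maximizer, or otherwise show that no adversarial example exists. At test time this approach has a hard limit. If the two classes can be matched at distance $\rho$, then every classifier has adversarial examples at radius $\rho$ (Bhagoji et al., 2019).

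Cryptography overcomes such limits by asking only that attacks be hard to find. This suggests a question: *can training a neural net make it secure against every efficient attack, at a radius where no classifier is robust?*

Mahloujifar and Mahmoody (2019) asked whether computational hardness can help robust learning at all. Garg et al. (2020, 2022) showed that it can, with hand-built classifiers that verify digital signatures in the Hamming metric. Their theorems show that an unbounded attacker defeats a particular classifier, all efficiently learned classifiers, or all small classifiers. They do not concern neural nets or gradient descent.

**Our contributions:** Assuming that planted cliques in random hypergraphs are hard to detect, we show the following.

- There is a task whose two classes are matched at distance $\rho d^{-c}$, although a public polynomial of constant degree classifies it securely at radius $\rho$. The attacker's budget exceeds the distance between the classes by a polynomial factor.
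- Gradient descent on the two-layer ReLU net of Zhang et al. (2020) learns this polynomial uniformly over all perturbations, with polynomial width, time and sample size. The last iterate is secure against all polynomial-time attackers, even those that run far longer than training did.
- On this task, adversarial training against any efficient attack reaches small loss, while the worst-case training loss remains essentially that of the zero function or worse.

**Paper structure.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main theorem. Section 5 derives it from three components. Section 6 proves the central one, the construction of the task. The analysis of training is in the Appendix.

## 2 Related Works

**Convergence of adversarial training.** Gao et al. (2019) and Zhang et al. (2020) analyze adversarial training as online gradient descent in the neural tangent kernel regime (Jacot et al., 2018). We use their regret argument. Montasser et al. (2021) obtain test guarantees against a fixed imperfect attack. A regret bound controls the network only at the points that the training attack visits, and we need control at every point. In another setting, Wang et al. (2022) show that one gradient step breaks lazily trained nets.

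**Hardness and robustness.** Bubeck et al. (2019) and Degwekar et al. (2019) give tasks where robust classifiers exist but are hard to learn. The works closest to ours are those of Garg et al. (2020, 2022). The first explicitly raises the question of tasks on which every classifier is vulnerable and yet some classifier is computationally robust. The list-decoding gadget of the second, taken alone, appears to give such a task in the Hamming metric. It fails once the attacker can overwrite the encoded signature, which is all that separates the classes, so the ratio between the two radii stays bounded. To our knowledge, an unbounded ratio was not known for any public classifier that must always output a label.

**Backdoors.** Goldwasser et al. (2022) and Bogdanov et al. (2026) construct networks with hidden adversarial examples. Their trainer is dishonest, whereas ours samples its initialization and computes its updates honestly.

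**Spiked tensors and symmetry.** Our task modifies the spiked tensor model of Montanari and Richard (2014). Zhang and Xia (2018) and Brennan and Bresler (2020) reduce hypergraphic planted clique to that model, building on the passage from bits to Gaussians of Ma and Wu (2015). We use the same tools. Averaging a convex loss over a group is standard in the study of data augmentation (Chen et al., 2020).

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. For a tensor $Y$ of order $k$, let $Y(p_1,\dots,p_k)=\langle Y,p_1\otimes\cdots\otimes p_k\rangle$. A quantity is *negligible* if it decays faster than every inverse polynomial in the dimension. *Efficient* means randomized polynomial time. As is customary for reductions to Gaussian models, we describe algorithms with real numbers and suppress rounding to polynomially many bits.

### 3.2 Two-layer ReLU network

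We use the model of Zhang et al. (2020). Inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|=1,\ x_d=1/2\}$, and
$$f_W(x)=\sum_{r=1}^m a_r\max\{\langle W_r,x\rangle+b_r,\,0\}.$$
The entries of $W^{(0)}$ and $b$ are drawn from $\mathcal N(0,1/m)$, and each $a_r$ uniformly from $\{\pm m^{-1/3}\}$, all independently. Only $W$ is trained. We abbreviate $f_t=f_{W^{(t)}}$.

### 3.3 Adversary and robust error

Labels are $\pm1$. The loss is $\ell(yf(x))$, where $\ell(z)$ is the hinge loss $\max\{1-z,0\}$ or the logistic loss $\ln(1+e^{-z})$. Both are convex, non-increasing, $1$-Lipschitz and at most $e^{-z}$. The average loss on a set $S$ is $\mathcal L(f,S)$.

Let $\mathcal B(x,\rho)=\{z\in\mathcal X:\|z-x\|\le\rho\}$. The worst-case robust error on a distribution $\mathcal D$ is
$$\mathrm{err}_\rho(f)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal B(x,\rho):\ yf(z)\le0\big].$$

**Definition 3.1 (Efficient adversary).** An efficient $\rho$-bounded adversary is an efficient algorithm that receives $(x,y)$ and returns a point of $\mathcal B(x,\rho)$. It also sees the training set and all weights computed so far, and it may keep state between calls.

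### 3.4 Hardness assumption

In a random $s$-uniform hypergraph, each set of $s$ vertices is a hyperedge independently with probability $1/2$. To plant a clique of size $\kappa$, choose $\kappa$ vertices uniformly and add all hyperedges among them.

**Assumption 3.2 (Hypergraphic planted clique).** There is an $\alpha\in(0,1/2)$ such that the following holds for every fixed $s\ge3$. For every efficient test of whether a clique of size $\lceil M^\alpha\rceil$ has been planted in a random $s$-uniform hypergraph on $M$ vertices, the sum of the two error probabilities has positive $\liminf$ as $M\to\infty$.

The standard conjecture asserts this for every $\alpha<1/2$ (Luo and Zhang, 2020; see also Brennan and Bresler, 2020).

### 3.5 Adversarial training algorithm

Our task comes with a compact group $\Gamma$ acting by isometries on $\mathcal X$, and a homomorphism $\chi:\Gamma\to\{\pm1\}$. The map $(x,y)\mapsto(gx,\chi(g)y)$ preserves the data distribution for each $g\in\Gamma$.

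> **Algorithm 1.** Input: $S=\{(x_i,y_i)\}_{i=1}^n$, an adversary $\mathcal A$, a step parameter $\eta$. For $t=0,\dots,T-1$:
> 1. Form $S^{(t)}=\{(\mathcal A(x_i,y_i,f_t),y_i)\}_{i=1}^n$.
> 2. *Optional augmentation.* Replace each $(z,y)\in S^{(t)}$ by $(gz,\chi(g)y)$, with a fresh uniform $g\in\Gamma$.
> 3. Set $W^{(t+1)}=W^{(t)}-\eta m^{-1/3}\nabla_W\mathcal L(f_t,S^{(t)})$, holding $S^{(t)}$ fixed.

Without step 2, this is the algorithm analyzed by Zhang et al. (2020). The main theorem covers two configurations.

- **(a)** There is no augmentation. The adversary draws $N\le\mathrm{poly}(d)$ uniform points of $\mathcal B(x,\rho)$ and returns the point of largest loss among these and $x$. The case $N=0$ is ordinary gradient descent.
- **(b)** Augmentation is used, and $\mathcal A$ is any efficient $\rho$-bounded adversary, such as projected gradient descent (PGD). Here we set $N=0$.

## 4 Main Result

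**Theorem 4.1.** Suppose Assumption 3.2 holds, and let $\epsilon\in(0,1)$. There is a $c>0$ such that, for an infinite sequence of dimensions $d$, there are an efficiently samplable distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ and a radius $\rho\ge d^{-\epsilon}$ with the following properties. Put $\rho_0=\rho d^{-c}$.

1. *No classifier is robust.* Every measurable $f:\mathcal X\to\mathbb R$ satisfies
$$\mathrm{err}_{\rho_0}(f)\ge\max\{1/2,\ 1-\mathrm{err}_0(f)\}.$$
2. *The trained network is secure.* There are $T,\,1/\eta,\,m_0=\mathrm{poly}(d)$ and $n_0=\mathrm{poly}(d,N)$ such that the following holds for all polynomials $m\ge m_0$ and $n\ge n_0$. Run Algorithm 1 on $S\sim\mathcal D^n$ in configuration (a) or (b). Then for every efficient $\rho$-bounded adversary $\mathcal A'$,
$$\Pr\big[\,y\,f_T(\mathcal A'(x,y,f_T))\le0\,\big]\ \text{ is negligible.}$$
The probability is over training, a fresh example $(x,y)\sim\mathcal D$, and the coins of $\mathcal A'$.

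In particular, the trained network is accurate, so almost every input has an adversarial example within distance $\rho_0$. No efficient algorithm finds one within distance $\rho$.

**Remark 4.2.** The ratio $\rho/\rho_0$ cannot exceed $4\sqrt d$ for any task or classifier. After a fixed rotation of the inputs, the theorem also gives a polynomial ratio for $\ell_\infty$ attacks. Both claims are proved in Appendix A.5.

The same task shows how far the loss against an efficient adversary can be from the worst-case loss.

**Corollary 4.3.** Under Assumption 3.2, run Algorithm 1 on this task without augmentation, with any efficient $\rho$-bounded adversary, any polynomial $T$ and any $\eta\in[1/T,1]$. Let $n\ge n_0$ and $m\ge\mathrm{poly}(d,T)$ be polynomial in $d$. Except with negligible probability, the training inputs have pairwise distances at least $1$, and
$$\frac1T\sum_{t<T}\mathcal L(f_t,S^{(t)})\le\frac{\mathrm{poly}(d)}{\eta T},\qquad \min_{t\le T}\ \frac1n\sum_{i=1}^n\max_{z\in\mathcal B(x_i,\rho_0)}\ell(y_if_t(z))\ge\ell(0)-o(1).$$
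The polynomial in the first bound depends only on the task.

## 5 Proof Overview

### Twin examples

Let $k$ be a constant and $D$ a growing parameter. Implicit constants may depend on $k$. A *signal* is a tuple $w=(Y,p_1,\dots,p_k)$ with $Y\in(\mathbb R^D)^{\otimes k}$ and $p_j\in\mathbb R^D$. The secure classifier will be the sign of
$$P(w)=Y(p_1,\dots,p_k).$$
Orthogonal matrices $O_1,\dots,O_k$ and signs $\sigma_0,\dots,\sigma_k$ act on signals by
$$Y\mapsto\sigma_0(O_1\otimes\cdots\otimes O_k)Y,\qquad p_j\mapsto\sigma_jO_jp_j.\tag{1}$$
For such a map $g$, put $\chi(g)=\sigma_0\cdots\sigma_k$. Then $P(gw)=\chi(g)P(w)$.

Call $\tilde w$ a *violation* for $(w,y)$ if $\|\tilde w-w\|\le\frac1{8k}$ and $yP(\tilde w)\notin[\frac12,\frac32]$.

**Theorem 5.1.** Under Assumption 3.2, there are a constant $k\ge3$ and, for all large $D$, an efficiently samplable triple $(w,w',y)$ such that:

1. The pairs $(w,y)$ and $(w',-y)$ have the same law. Moreover, $\|w\|=\|w'\|\le D^k-1$ and $\|w-w'\|\le\sqrt k\,D^{-\alpha/4}$.
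2. For every map $g$ of the form (1), the pair $(gw,\chi(g)y)$ has the law of $(w,y)$.
3. Every efficient algorithm that is given $(w,y)$ outputs a violation with negligible probability.

To obtain $\mathcal D$, we scale the signal down and append isotropic noise. Set
$$\lambda=D^{-k(k+4)},\qquad\rho=\frac{\lambda}{8k},\qquad D'=\lceil\rho^{-1/\epsilon}\rceil,\qquad d=D^k+kD+D'+1.$$
Then $d$ is polynomial in $D$, and $\rho\ge d^{-\epsilon}$. Let
$$x=(\lambda w,\,v,\,1/2),\qquad x'=(\lambda w',\,v,\,1/2),$$
where $v\in\mathbb R^{D'}$ has an independent uniform direction and the length that makes $\|x\|=1$. We let $\mathcal D$ be the law of $(x,y)$. The *twin* $(x',-y)$ also has law $\mathcal D$, and for a small enough $c>0$,
$$\|x-x'\|\le8k^{3/2}\rho D^{-\alpha/4}\le\rho d^{-c}.$$

The group $\Gamma$ consists of the maps (1) combined with orthogonal maps of $v$. The latter do not affect $\chi$. For $z\in\mathcal X$, let $w(z)$ be its signal block divided by $\lambda$, and write $P(z)=P(w(z))$. The $\Gamma$-invariant set
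$$\mathcal X_0=\{z\in\mathcal X:\|w(z)\|\le D^k\}$$
contains the $\rho$-ball around every example.

### Kernel view

The tangent kernel of the network is $K(x,z)=\phi(\langle x,z\rangle)$, where
$$\phi(t)=t\Big(\frac14+\frac1{2\pi}\arcsin\frac{1+t}2\Big).$$
Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathcal X$, and let $K_z=K(z,\cdot)$. Write $S^{(t)}=\{(z_{t,i},y_{t,i})\}_i$, and let $\omega_{t,i}=-\ell'(y_{t,i}f_t(z_{t,i}))\in[0,1]$ be the slopes used in step $t$. Define
$$F_0=0,\qquad F_{t+1}=F_t+\frac\eta n\sum_{i=1}^n\omega_{t,i}\,y_{t,i}K_{z_{t,i}}.\tag{2}$$
The next statement is a standard lazy-training estimate, in the form we need. It is proved in Appendix A.1.

**Theorem 5.2.** Let $m\ge\mathrm{poly}(d)$. With probability $1-\exp(-\Omega(m^{1/3}))$ over the initialization, every run of Algorithm 1 with $\tau:=\eta T\ge1$ satisfies
$$\max_{t\le T}\ \sup_{x\in\mathcal X}|f_t(x)-F_t(x)|=O(\tau^2m^{-1/6}).$$

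### Training recovers the polynomial

Small loss does not imply security, since a network may agree with $P$ on the data and differ from it in directions that an attacker can find. Two facts rule this out. Convexity keeps $F_t$ close to the subspace of functions satisfying $F(gx)=\chi(g)F(x)$. On $\mathcal X_0$, the kernel of that subspace is nearly of rank one, with range spanned by $P$. This gives the following theorem, proved in Appendix A.3.

**Theorem 5.3.** For suitable $T,\eta,m_0,n_0$ as in part 2 of Theorem 4.1, except with negligible probability there is a $\beta\ge1/4$ such that
$$\sup_{z\in\mathcal X_0}|f_T(z)-\beta P(z)|=O(D^{-1/2}).$$

**Proof of Theorem 4.1.** Since $x'\in\mathcal B(x,\rho_0)$ and $(x',-y)\sim\mathcal D$,
$$\mathrm{err}_{\rho_0}(f)\ge\Pr[yf(x')\le0]=\Pr[yf(x)\ge0]\ge1-\mathrm{err}_0(f).$$
Also $\mathrm{err}_{\rho_0}(f)\ge\mathrm{err}_0(f)$. Together these give part 1.

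For part 2, consider the following efficient algorithm. Given $(w,y)$, it draws $v$ to form $x$, samples its own training set, runs Algorithm 1, computes $z=\mathcal A'(x,y,f_T)$, and outputs $w(z)$. We have $\|w(z)-w\|\le\rho/\lambda=1/(8k)$. By Theorem 5.1, $yP(z)\ge1/2$ except with negligible probability. Theorem 5.3 then gives $yf_T(z)\ge1/8-o(1)>0$. ∎

## 6 Proof of Theorem 5.1

Fix an integer $h>2/\alpha$, and set $k=2h-1$ and $\theta=D^{-\alpha/4}$.

### 6.1 One tensor with two opposite spikes

For each $j\in[k]$, let $(p_j,u_j)$ be an orthonormal pair in $\mathbb R^D$. The $p_j$ will be public and the $u_j$ hidden. Define the reflected pair
$$p_j'=\cos\theta\,p_j+\sin\theta\,u_j,\qquad u_j'=\sin\theta\,p_j-\cos\theta\,u_j.\tag{3}$$
This map is an involution and preserves the uniform law on orthonormal pairs. For $I\subseteq[k]$, let $B_I$ be the tensor product whose $j$-th factor is $u_j$ for $j\in I$ and $p_j$ otherwise.

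**Lemma 6.1.** There are explicit numbers $q_I$, depending only on $k$, $\theta$ and $I$, with $|q_I|\le2^{k+1}(\sin\theta)^{-|I|}$, such that
$$Q(p,u)=p_1\otimes\cdots\otimes p_k+\sum_{|I|\ge h}q_IB_I$$
satisfies $Q(p',u')=-Q(p,u)$.

Thus the same tensor is a positive spike at $p$ and a negative spike at $p'$. In either description, every remaining term contains at least $h$ hidden vectors.

*Proof.* Use $(u_j,u'_j)$ as a basis of the $j$-th plane. By (3),
$$p_j=\frac{\cos\theta\,u_j+u_j'}{\sin\theta},\qquad p_j'=\frac{u_j+\cos\theta\,u_j'}{\sin\theta}.$$
Let $E_J$ be the product with factor $u_j$ for $j\in J$ and $u_j'$ otherwise. Then
$$\bigotimes_jp_j+\bigotimes_jp_j'=\sum_{J\subseteq[k]}c_JE_J,\qquad c_J=\frac{\cos^{|J|}\theta+\cos^{k-|J|}\theta}{\sin^k\theta}.\tag{4}$$
Define $Q(p,u)=\bigotimes_jp_j-\sum_{|J|\ge h}c_JE_J$.

The reflection exchanges $E_J$ with $E_{J^c}$, and $c_J=c_{J^c}$. Since $k=2h-1$, exactly one of $J$ and $J^c$ has at least $h$ elements. Hence
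$$Q(p',u')=\bigotimes_jp_j'-\sum_{|J|<h}c_JE_J,$$
and (4) gives $Q(p,u)+Q(p',u')=0$.

Finally, expand each $u'_j$ by (3). The tensor $E_J$ contributes only to those $B_I$ with $I\supseteq J$, with a coefficient of absolute value at most $\sin^{k-|I|}\theta$. There are at most $2^k$ sets $J$, and $c_J\le2(\sin\theta)^{-k}$. This gives the stated form and bound. ∎

### 6.2 Adding noise

Let $G$ be a tensor with independent $\mathcal N(0,1)$ entries. A union bound over a $\frac1{2k}$-net of each unit sphere gives a constant $C_k\ge1$ such that
$$\Pr\Big[\max_{\|z_1\|=\dots=\|z_k\|=1}|G(z_1,\dots,z_k)|>C_k\sqrt D\Big]\le e^{-D}.\tag{5}$$
Put $\nu=1/(8C_k\sqrt D)$. Draw $G$, a uniform sign $y$ and uniform orthonormal pairs $(p_j,u_j)$, all independently. We compare two laws of $(w,y)$, where $w=(Y,p_1,\dots,p_k)$:
$$\text{twin model: }\ Y=yQ(p,u)+\nu G,\qquad\text{plain model: }\ Y=y\bigotimes_jp_j+\nu G.$$

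**Lemma 6.2.** In the plain model, a violation exists with probability at most $e^{-D}$.

*Proof.* Suppose the event in (5) does not occur, and let $(\tilde Y,\tilde p_1,\dots,\tilde p_k)$ be within $1/(8k)$ of $w$. Then
$$y\tilde Y(\tilde p)=\prod_j\langle p_j,\tilde p_j\rangle+y\nu G(\tilde p)+y(\tilde Y-Y)(\tilde p).$$
The product lies in $[7/8,e^{1/8}]$. Since $\prod_j\|\tilde p_j\|\le e^{1/8}$, each of the other two terms has absolute value at most $e^{1/8}/8<0.15$. The sum lies in $[1/2,3/2]$. ∎

### 6.3 Violations are hard to find

**Lemma 6.3.** Under Assumption 3.2, every efficient algorithm finds a violation in the twin model with negligible probability.

*Proof.* Suppose an algorithm succeeds with probability at least $D^{-C}$ for infinitely many $D$. Fix an integer $s>k+(C+1)/\alpha$. We build a test for $s$-uniform hypergraphs on $M=sD$ vertices.

Split the vertices into $s$ parts of size $D$. The hyperedges with one vertex in each part form an array of bits indexed by $[D]^s$. In the planted case, let $S_j$ be the set of clique vertices in part $j$. With probability $1-o(1)$, every $|S_j|\ge D^\alpha/(2s)$. We condition on such a clique. The array then equals $1$ on $S_1\times\cdots\times S_s$ and has independent fair bits elsewhere.

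*Step 1: from bits to Gaussians.* Let $\mu=1/\ln D$, and let $\psi_a$ be the density of $\mathcal N(a,1)$. Replace each $1$ by a sample from $\psi_\mu$. Replace each $0$ by a sample from the density proportional to $(2\psi_0-\psi_\mu)_+$, obtained by rejection sampling.

The function $2\psi_0-\psi_\mu$ is negative only beyond $(\ln2)/\mu$, so its negative part has mass $e^{-\Omega(\ln^2D)}$. A fair bit is therefore mapped to $\mathcal N(0,1)$, up to negligible total variation distance. At a single negligible cost for the whole array, we may assume that the result $Z$ has independent Gaussian entries of variance $1$. Its mean is $0$ in the null case and $\mu\mathbf 1_{S_1}\otimes\cdots\otimes\mathbf 1_{S_s}$ in the planted case.

*Step 2: one example for each guess.* A guess consists of vertices $i_1,\dots,i_s$, one from each part, and integers $\kappa_1,\dots,\kappa_k\in[D^\alpha/(2s),D]$. There are at most $D^{s+k}$ guesses. For each guess we do the following, with fresh randomness.

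Let $Z'$ be the order-$k$ slice of $Z$ whose last indices are $i_{k+1},\dots,i_s$. Partition its entries into blocks, placing entry $(l_1,\dots,l_k)$ in block $I=\{j:l_j\ne i_j\}$. Set
$$\gamma_I=\frac{q_I}{\nu\mu\prod_{j\in I}\sqrt{\kappa_j-1}}\ \text{ if }|I|\ge h,\qquad\gamma_I=0\ \text{ otherwise.}$$
For $|I|\ge h$, Lemma 6.1 gives $|\gamma_I|=O(D^{1/2-\alpha|I|/4}\ln D)$. This tends to $0$ because $h>2/\alpha$.

Form $Z''$ by multiplying each entry in block $I$ by $\gamma_I$ and adding independent $\mathcal N(0,1-\gamma_I^2)$ noise. Let $p_j$ be the standard basis vector $e_{i_j}$, draw a uniform sign $y$, and put
$$Y=y\Big(\bigotimes_jp_j+\nu Z''\Big).$$
Apply independent uniform orthogonal maps $O_1,\dots,O_k$ to $(Y,p_1,\dots,p_k)$ as in (1), with all signs positive. Run the algorithm on the resulting example. The test answers "planted" if any run returns a violation, which can be checked efficiently.

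*Step 3: the null case.* For each guess, $Z''$ is standard Gaussian, so the example follows the plain model. By Lemma 6.2, the test errs with probability at most $D^{s+k}e^{-D}+o(1)$.

*Step 4: the planted case.* For $j\le k$, fix $i_j\in S_j$ and $\kappa_j=|S_j|$. Let $u_j$ be the normalized indicator vector of $S_j\setminus\{i_j\}$, so that $\mathbf 1_{S_j}=p_j+\sqrt{\kappa_j-1}\,u_j$. For every $(i_{k+1},\dots,i_s)\in S_{k+1}\times\cdots\times S_s$, the slice $Z'$ has mean
$$\mu\sum_{I\subseteq[k]}\Big(\prod_{j\in I}\sqrt{\kappa_j-1}\Big)B_I.$$
The tensor $B_I$ is supported on block $I$. Hence $\nu Z''=\sum_{|I|\ge h}q_IB_I+\nu G$ for a standard Gaussian tensor $G$. After the random orthogonal maps, the example follows the twin model exactly.

These guesses use disjoint slices, so their examples are independent. There are at least $(D^\alpha/(2s))^{s-k}\ge D^{C+1}$ of them. Some run therefore succeeds with probability at least $1-e^{-D}$.

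Both errors of the test tend to $0$ along an infinite sequence of $M$, which contradicts Assumption 3.2. ∎

### 6.4 Putting it all together

Sample from the twin model conditioned on $\|G\|\le2D^{k/2}$. This changes the law by $e^{-\Omega(D)}$ in total variation, so Lemma 6.3 gives part 3 of Theorem 5.1.

Let $w'=(Y,p_1',\dots,p_k')$. By Lemma 6.1, $Y=(-y)Q(p',u')+\nu G$. Since (3) preserves the law of the pairs, $(w',-y)$ has the law of $(w,y)$. We have $\|p_j-p'_j\|\le\theta$ and $\|Y\|=O(\theta^{-k}+D^{k/2})$. This proves part 1.

For part 2, the orthogonal maps preserve the laws of the pairs and of $G$. Negating $Y$ corresponds to negating $y$ and $G$. Negating $p_j$ corresponds to negating $y$ and the pair $(p_j,u_j)$, which leaves $Y$ unchanged. ∎

## 7 Conclusion and discussion

The distance between the classes limits worst-case robustness, but it does not limit security against efficient attackers. The two radii can differ by a polynomial factor, and a two-layer ReLU net trained by gradient descent can attain the larger one. A proof of robustness that works by excluding adversarial examples can therefore miss almost all of the security of a trained network.

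Our task is constructed for the purpose, and we make no claim about natural data. Its radius is $d^{-\epsilon}$ rather than a constant, and the exponent $c$ is far below the upper limit $1/2$. The security proof covers PGD training only with augmentation, and it would be interesting to remove that step. Another natural question is whether one-way functions alone give a polynomial ratio.

## A Appendix

The function $\phi$ has an expansion $\phi(t)=\sum_{j\ge1}\phi_jt^j$ on $[-1,1]$ with every $\phi_j>0$, as follows from the Taylor series of $\arcsin$. Since $\phi(1)=1/2$, every $F\in\mathcal H$ satisfies $\sup_{\mathcal X}|F|\le\|F\|_{\mathcal H}$.

The function $\lambda^{k+1}P(x)$ is the inner product of $x^{\otimes(k+1)}$ with a tensor that has $D^k$ entries equal to $1$ and all others $0$. Hence $\|P\|_{\mathcal H}\le\phi_{k+1}^{-1/2}D^{k/2}\lambda^{-(k+1)}$. For large $D$ this gives
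$$\|D\cdot P\|_{\mathcal H}\le R:=D^k\lambda^{-(k+1)}.\tag{6}$$

### A.1 Proof of Theorem 5.2

For $m\ge\mathrm{poly}(d)$, the following two events hold with probability $1-\exp(-\Omega(m^{1/3}))$.

- We have $\sup_{\mathcal X}|f_0|=O(m^{-1/6})$. This is Theorem 5.1 of Zhang et al. (2020), applied with $W=W^{(0)}$.
- For every intersection of two half-spaces in $\mathbb R^{d+1}$, the fraction of the points $(W_r^{(0)},b_r)$ in it is within $m^{-1/6}$ of its probability. This follows from the Vapnik–Chervonenkis inequality, since the class has VC dimension $O(d)$.

Each step moves $W_r$ by at most $\eta m^{-2/3}$, so $\|W_r^{(t)}-W_r^{(0)}\|\le\tau m^{-2/3}$. Call neuron $r$ *unstable at $x$* if $|\langle W_r^{(0)},x\rangle+b_r|\le\tau m^{-2/3}$. This pre-activation has law $\mathcal N(0,2/m)$. By the second event, at every $x$ the fraction of unstable neurons is $O(\tau m^{-1/6})$. All other neurons keep their initial activation state at $x$ throughout training.

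Fix $t$ and $x$. The output of the $r$-th ReLU at $x$ has changed by $\pi_r\langle W_r^{(t)}-W_r^{(0)},x\rangle$ for some $\pi_r\in[0,1]$. For a stable neuron, $\pi_r$ is its initial activation indicator. Let $\pi_{r,l,i}$ be the activation indicator of neuron $r$ at $z_{l,i}$ in step $l$. Substituting the updates gives
$$f_t(x)-f_0(x)=\frac\eta n\sum_{l<t}\sum_i\omega_{l,i}\,y_{l,i}\langle z_{l,i},x\rangle\cdot\frac1m\sum_r\pi_r\pi_{r,l,i}.$$
The last average is within $O(\tau m^{-1/6})$ of the probability that a random neuron is initially active at both $x$ and $z_{l,i}$. The two pre-activations have correlation $\varrho=(1+\langle x,z_{l,i}\rangle)/2$, so this probability is $\frac14+\frac1{2\pi}\arcsin\varrho$. The coefficients $\eta\omega_{l,i}/n$ sum to at most $\tau$. Comparing with (2) finishes the proof. ∎

### A.2 Regret, concentration and the symmetrized kernel

Suppose $\sup_{\mathcal X}|f_t-F_t|\le\xi$. For any $H\in\mathcal H$, expand the square in (2) and use $(\frac1n\sum_i\omega_{t,i})^2\le\frac1n\sum_i\omega_{t,i}$. This gives
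$$\|F_{t+1}-H\|_{\mathcal H}^2\le\|F_t-H\|_{\mathcal H}^2-\frac{2\eta}n\sum_i\omega_{t,i}\Big(y_{t,i}H(z_{t,i})-\xi-\frac\eta2-y_{t,i}f_t(z_{t,i})\Big).$$
By convexity, $-\ell'(a)(b-a)\ge\ell(a)-\ell(b)$. Therefore
$$\|F_{t+1}-H\|_{\mathcal H}^2\le\|F_t-H\|_{\mathcal H}^2-2\eta\Big[\mathcal L(f_t,S^{(t)})-\frac1n\sum_i\ell\Big(y_{t,i}H(z_{t,i})-\xi-\frac\eta2\Big)\Big].\tag{7}$$

**Lemma A.1.** Run Algorithm 1 with any efficient $\rho$-bounded adversary, with or without augmentation. Let $n,m,T$ be polynomial, let $\eta\in[1/T,1]$, and let $m$ be large enough that the error in Theorem 5.2 is at most $1$. Except with negligible probability, for all $t$ and $i$,
$$y_{t,i}P(z_{t,i})\in[\tfrac12,\tfrac32],\qquad\|F_t\|_{\mathcal H}\le3R,\qquad\eta\sum_{l<T}\mathcal L(f_l,S^{(l)})\le R^2.$$

*Proof.* Given a challenge $(w,y)$, place the corresponding example at a random position of the training set. Sample the other examples, run the training, and output any violation that the adversary produces for the challenge. Augmentation does not change $yP(z)$. So if the first claim fails with probability $q$, this efficient algorithm succeeds with probability at least $q/n$. By Theorem 5.1, $q$ is negligible.

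Now sum (7) with $H=D\cdot P$. Each subtracted loss is at most $e^{2-D/2}$. By (6),
$$\|F_t-H\|_{\mathcal H}^2+2\eta\sum_{l<t}\mathcal L(f_l,S^{(l)})\le R^2+2Te^{2-D/2}\le2R^2.$$
The other two claims follow. ∎

**Lemma A.2.** Let $(C_i,y_i)$, for $i\in[n]$, be independent, where each $C_i$ is a list of $L$ points of $\mathcal X$. Put
$$\Lambda(F)=\frac1n\sum_i\max_{z\in C_i}\ell(y_iF(z)).$$
With probability at least $1-2e^{-D}$, every $F$ with $\|F\|_{\mathcal H}\le3R$ satisfies $|\Lambda(F)-\mathbb E\Lambda(F)|=O(R\sqrt{LD/n})$.

*Proof.* Each summand is a $1$-Lipschitz function of the vector $(F(z))_{z\in C_i}$. By the vector contraction inequality (Maurer, 2016), the Rademacher complexity of the class is at most
$$\frac{\sqrt2}n\,\mathbb E\sup_F\sum_i\sum_{z\in C_i}\sigma_{i,z}F(z)\le\frac{3\sqrt2R\sqrt{nL}}n,$$
where the $\sigma_{i,z}$ are independent signs. The summands lie in $[0,3R+1]$. Symmetrization and McDiarmid's inequality give the claim. ∎

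Define $(\Pi F)(x)=\mathbb E_{g\in\Gamma}[\chi(g)F(gx)]$. The kernel is $\Gamma$-invariant, so $\Pi$ is the average of a unitary representation on $\mathcal H$. It is therefore an orthogonal projection.

**Lemma A.3.** Uniformly over $x,z\in\mathcal X_0$,
$$\langle\Pi K_x,\Pi K_z\rangle_{\mathcal H}=\lambda^{2k+2}\big(A_DD^{-k}P(x)P(z)+O(D^{-4k})\big),$$
where $A_D$ does not depend on $x$ or $z$, and $A_D\to\phi^{(k+1)}(1/4)>0$.

*Proof.* The left side equals $\mathbb E_g[\chi(g)\phi(\langle gx,z\rangle)]$. Put $\delta=\lambda D^k$, and write
$$\langle gx,z\rangle=e+\sum_{j=0}^k\sigma_jt_j,\qquad e=\frac14+\|v_x\|\|v_z\|\,\zeta.$$
Here $t_j$ is the inner product of the $j$-th signal blocks after applying $O_1,\dots,O_k$, with $j=0$ for the tensor block. The variable $\zeta$ is independent of the $t_j$ and is distributed as one coordinate of a uniform unit vector in $\mathbb R^{D'}$. We have $\sum_j|t_j|\le\delta^2$ and $\|v_x\|\|v_z\|=\frac34-O(\delta^2)$.

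The event $|\zeta|>1/2$ contributes $e^{-\Omega(D)}$. Otherwise all arguments of $\phi$ lie in $[-3/4,3/4]$, where $\phi$ is smooth. Let $U_0,\dots,U_k$ be independent and uniform on $[-1,1]$. Applying the fundamental theorem of calculus once for each sign gives
$$\mathbb E_\sigma\Big[\sigma_0\cdots\sigma_k\,\phi\Big(e+\sum_j\sigma_jt_j\Big)\Big]=t_0\cdots t_k\ \mathbb E_U\,\phi^{(k+1)}\Big(e+\sum_jU_jt_j\Big).$$
Since $|t_0\cdots t_k|\le\delta^{2k+2}$, the right side equals
$$t_0\cdots t_k\,\phi^{(k+1)}\Big(\frac{1+3\zeta}4\Big)+O(\delta^{2k+4}).$$

A uniform orthogonal matrix satisfies $\mathbb E[O_{ab}O_{a'b'}]=\mathbf 1\{a=a',\,b=b'\}/D$. Each $O_j$ appears once in $t_0$ and once in $t_j$, so
$$\mathbb E[t_0\cdots t_k]=D^{-k}\lambda^{2k+2}P(x)P(z).$$
Take $A_D=\mathbb E\big[\phi^{(k+1)}(\tfrac{1+3\zeta}4)\mathbf 1\{|\zeta|\le\tfrac12\}\big]$. It has the stated limit because $\zeta\to0$ in probability. Finally, $\delta^{2k+4}=\lambda^{2k+2}D^{-4k}$ by the choice of $\lambda$. ∎

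### A.3 Proof of Theorem 5.3

Set
$$\tau=DR^2,\qquad\eta=\xi=\frac1{D\tau},\qquad T=\tau/\eta.$$
Choose $m_0$ so that the error in Theorem 5.2 is at most $\xi$. Choose $n_0$ so that the error in Lemma A.2 is at most $\xi$ for $L\le N+2$. All these quantities are polynomial. We discard the negligible failure events, using Lemma A.2 once for each step.

*Step 1: the iterates stay nearly symmetric.* Fix $t$. In configuration (a), let $C_i$ consist of $x_i$ and the $N$ points drawn for it in step $t$. In configuration (b), let $C_i=\{z_{t,i}\}$, and condition on everything that precedes the augmentation in step $t$.

In both cases the pairs $(C_i,y_{t,i})$ are independent, and each has a law invariant under $(C,y)\mapsto(gC,\chi(g)y)$. The functional $\mathbb E\Lambda$ is thus convex and invariant under $F\mapsto\chi(g)F\circ g$. Jensen's inequality gives $\mathbb E\Lambda(\Pi F)\le\mathbb E\Lambda(F)$ for every fixed $F$.

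Lemma A.2 is uniform in $F$, so it applies to $F_t$ and $\Pi F_t$. Also, $z_{t,i}$ maximizes the loss of $f_t$ over $C_i$. Hence
$$\mathcal L(\Pi F_t,S^{(t)})\le\Lambda(\Pi F_t)\le\Lambda(F_t)+2\xi\le\Lambda(f_t)+3\xi=\mathcal L(f_t,S^{(t)})+3\xi.$$
Apply (7) with $H=\Pi F_t$. Since $\Pi$ is an orthogonal projection,
$$\|F_{t+1}-\Pi F_{t+1}\|_{\mathcal H}^2\le\|F_{t+1}-\Pi F_t\|_{\mathcal H}^2\le\|F_t-\Pi F_t\|_{\mathcal H}^2+\eta(8\xi+\eta).$$
Starting from $F_0=0$, we get $\|F_t-\Pi F_t\|_{\mathcal H}^2\le9/D$ for all $t\le T$.

*Step 2: the symmetric part is nearly a multiple of $P$.* Let $x_*$ maximize $P$ on $\mathcal X_0$. Then $P(x_*)\ge1$, and $|P|\le P(x_*)$ on $\mathcal X_0$ by symmetry. For $z\in\mathcal X_0$, the main terms of Lemma A.3 cancel in the following squared norm, so
$$\Big\|\Pi K_z-\frac{P(z)}{P(x_*)}\Pi K_{x_*}\Big\|_{\mathcal H}^2=O(\lambda^{2k+2}D^{-4k}).$$
Put $\beta_t=(\Pi F_t)(x_*)/P(x_*)$. Taking the inner product with $F_t$ gives
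$$|(\Pi F_t)(z)-\beta_tP(z)|\le3R\cdot O(\lambda^{k+1}D^{-2k})=O(D^{-k}).$$
Together with Step 1 and Theorem 5.2, this yields
$$\sup_{\mathcal X_0}|f_t-\beta_tP|=O(D^{-1/2})\quad\text{for all }t\le T.\tag{8}$$

*Step 3: the multiple is large.* By Lemma A.1, some $t<T$ has $\mathcal L(f_t,S^{(t)})\le1/D$. Some example $(z,y)\in S^{(t)}$ then has $yf_t(z)\ge1/2$. Since $yP(z)\in[1/2,3/2]$, equation (8) forces $\beta_t\ge1/3-o(1)\ge1/4$.

It remains to pass to the last iterate. By Lemmas A.1 and A.3, every example $(z,y)$ used in training satisfies
$$y\,(\Pi K_z)(x_*)\ge\lambda^{2k+2}\big(A_DD^{-k}/2-O(D^{-4k})\big)>0.$$
By (2), the sequence $\beta_t$ is non-decreasing. Hence $\beta_T\ge1/4$. ∎

### A.4 Proof of Corollary 4.3

The blocks $v_i$ have independent uniform directions and squared lengths $3/4-o(1)$. Except with negligible probability, all pairwise cosines are at most $1/4$. All pairwise distances are then at least $1$. The bound on the average loss is part of Lemma A.1.

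Apply Lemma A.2 to the lists $C_i=\{x_i,x_i'\}\subseteq\mathcal B(x_i,\rho_0)$. Since $(x',-y)\sim\mathcal D$, every $F$ satisfies
$$\mathbb E\Lambda(F)\ge\tfrac12\,\mathbb E\big[\ell(yF(x))+\ell(-yF(x))\big]\ge\ell(0).$$
Lemma A.1 gives $\|F_t\|_{\mathcal H}\le3R$ for all $t$. Theorem 5.2 gives $\sup_{\mathcal X}|f_t-F_t|=o(1)$ when $m\ge\mathrm{poly}(d,T)$. Hence $\Lambda(f_t)\ge\ell(0)-o(1)$ for all $t$. ∎

### A.5 Proof of Remark 4.2

*The ratio is at most $4\sqrt d$.* This is the randomized smoothing argument (Cohen et al., 2019). Consider the attack that adds $\mathcal N(0,\rho_0^2I)$ noise and moves to a nearest point of $\mathcal X$. Except with negligible probability, it moves $x$ by at most $4\rho_0\sqrt d$.

Suppose it fools some classifier with probability at most $1/25$. By Markov's inequality, its success probability is at most $1/10$ on a set of examples of mass at least $3/5$. Shifting the mean of the noise by at most $\rho_0$ changes any probability by less than $0.39$. So the majority vote under this noise is correct on the whole $\rho_0$-ball around each such example. It has $\mathrm{err}_{\rho_0}\le2/5$, which is incompatible with part 1 of Theorem 4.1.

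*The $\ell_\infty$ version.* Choose an orthogonal map that fixes the last coordinate and spreads each of the $kD$ coordinates of $p_1,\dots,p_k$ evenly over its own set of $\lfloor(d-1)/(kD)\rfloor$ coordinates. Apply it to the task and conjugate $\Gamma$ by it. The initialization is rotation invariant, so Theorem 4.1 is unaffected.

An $\ell_\infty$ attack of radius $\rho/\sqrt d$ is $\rho$-bounded, so the network is secure against all efficient attacks of that radius. On the other hand, each $p_j'-p_j$ has a uniform direction. Hence $\|x-x'\|_\infty=O(\rho_0\ln d/\sqrt d)$ except with negligible probability. At this smaller radius, every classifier has worst-case error at least $1/2-o(1)$. ∎
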